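# Incentive mechanisms for sentence and paragraph tasks in crowdsourcing: the trade-off between partial credit and fabrication

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the answer to a crowdsourcing question is a sentence or a paragraph, the requester needs to pay for answers that are nearly right. Wang and Dang left the design of such payments open. In this paper, the gold answer has $n$ words, errors are counted position by position, and a worker lists at most $L$ answers. Rewards lie in $[0,1]$ and must vanish when every listed answer is wrong in at least a fixed fraction of its words, this fraction being below the error rate of random text.

Suppose that workers who know the answer up to an $\varepsilon$ fraction of its words are guaranteed a reward $v\in(0,1)$. We prove that, for long answers and unrestricted beliefs, every such mechanism pays some worker a premium for listing answers that she knows to be wrong. For fixed $v$ and $L$, as $n\to\infty$ and then $\varepsilon\to0$, the least possible premium lies between $1/2-o(1)$ and $1+o(1)$ times

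$$\frac{v\ln(1+1/L)}{\ln(1/\varepsilon)}.$$

For $L=1$, the constant is exactly one. An explicit logarithmic mechanism attains the upper bound. We also show how to remove the premium. Under coarse beliefs with at most $k$ candidates, the least possible deduction from the full reward for a single long answer is of order $\varepsilon^{\log_2(k/(k-1))}$. For small $\varepsilon$ and a fixed vocabulary, lists of length $O(n)$ need no deduction and no assumption on beliefs.

**Keywords:** Crowdsourcing; Incentive mechanism; Sentence task; Partial credit

## 1. Introduction

A crowdsourcing requester usually pays workers by comparing their answers with gold answers on a few hidden questions. The payment has two purposes. It should lead workers to submit what they believe, and it should give nothing for useless answers.

Mechanisms with both properties are known for choice tasks [13,14]. Wang and Dang [15] considered the *listing item task*, in which no options are offered and the worker lists the named entities that she considers possible. They closed with two questions: which mechanism is optimal, and how can such mechanisms be extended to sentences and paragraphs, as in translation and summarization? We study the second question and answer the first in that setting.

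The existing approaches are inadequate for sentences for two reasons.

1) The mechanisms in [13–15] judge an answer to be right or wrong. A worker who hesitates independently between two words at each of twenty positions has about a million candidate paragraphs. Any short list will almost certainly miss the gold answer, although she knows nearly all of it.

2) Paying for similarity encourages workers to invent answers. Suppose that a worker believes the gold answer to be "Bob sold cars", "Ann stole cars", or "Ann sold bikes", with equal probabilities. If she is paid the fraction of correct words, each candidate earns $5/9$ in expectation. The sentence "Ann sold cars", which she knows to be wrong, earns $2/3$.

We call the second behavior *fabrication*. One might hope to prevent it with a better similarity measure, a learned judge, or a rule that combines several listed answers. We give a lower bound that covers all of these, because it assumes no symmetry, monotonicity, or particular form of the reward.

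The main contributions are as follows.

- We prove an inequality between the reward of a nearly right worker and the gain from fabrication (Theorem 1). It holds for every mechanism that meets a no free lunch criterion, provided that the answer is long enough relative to the list length and the accuracy. For single answers over a very large vocabulary, a similar inequality holds at every length (Theorem 2).
- We propose a logarithmic mechanism (Theorem 3). For long answers and small error rates, its fabrication gain is asymptotically optimal when $L=1$, and asymptotically within a factor of two of optimal for every fixed $L$.
- We give two mechanisms with no fabrication gain. The first uses coarse beliefs and has the optimal exponent for a single long answer (Theorem 4). The second uses long lists and requires a small error rate (Theorem 5).

Section 2 gives the background. Section 3 defines the task and presents the results. Section 4 analyzes the mechanisms, Section 5 discusses related work, and Section 6 concludes. The lower bounds are proved in the appendix.

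## 2. Background

### 2.1. Incentive mechanism

We assume that gold questions are scored separately and their rewards averaged, so it suffices to consider one question. Its gold answer $y$ belongs to a finite set $\mathcal Y$. The worker submits a *list* $A$, which is a sequence of between $1$ and $L$ elements of $\mathcal Y$, with repetitions allowed.

A *mechanism* is any function $f(A,y)\in[0,1]$. Random payments are covered by taking expectations.

The worker's *belief* is a probability distribution $p$ on $\mathcal Y$, and her expected reward is

$$R_p(A)=\sum_y p(y)f(A,y).$$

An answer with $p(y)>0$ is a *candidate*. A list is *honest* if all its entries are candidates.

**Definition 1. Incentive Compatibility.** The *fabrication gain* of $f$ is

$$\xi(f)=\sup_p\Big(\max_A R_p(A)-\max_{A\text{ honest}}R_p(A)\Big),$$

where $p$ ranges over the admissible beliefs of Section 2.2. We call $f$ incentive-compatible if $\xi(f)=0$.

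The criterion in [15] requires the list of all candidates to be the unique optimum. This is impossible when there are more than $L$ candidates. We keep only the requirement that known wrong answers bring no benefit, and we allow ties. A weaker criterion makes our lower bounds stronger.

**Definition 2. No Free Lunch Criterion.** A mechanism satisfies this criterion if $f(A,y)=0$ whenever every entry of $A$ is totally wrong for $y$, in the sense of Section 3.1.

### 2.2. Coarse belief assumption

Following [14,15], we fix $\lambda\in[0,1/2)$ and call a belief *admissible* if every candidate has probability greater than $\lambda$. The case $\lambda>0$ is the coarse belief assumption. When $\lambda=0$, all beliefs are admissible.

## 3. Method description

### 3.1. Sentence task

A *sentence task* has the following characteristics. A paragraph task is the same task with large $n$.

- The answers form the set $\mathcal Y=\Sigma^n$, where $\Sigma$ is a finite vocabulary with at least two words.
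- The distance $d(x,y)$ is the number of positions at which $x$ and $y$ differ.
- For a parameter $\theta\in(0,1]$, an answer $x$ is *totally wrong* for $y$ if $d(x,y)\ge\theta n$. Uniformly random text has error rate $1-1/|\Sigma|$.
- For a parameter $\varepsilon\in(0,1)$, a belief is *accurate* if all its candidates lie within distance $\varepsilon n$ of one sentence.

**Definition 3. Guarantee.** The guarantee of $f$ is

$$v(f)=\inf_p\max_A R_p(A),$$

where $p$ ranges over the accurate admissible beliefs.

The requester wants a large guarantee and a small fabrication gain.

### 3.2. Incentive mechanism for the sentence task

We first show that these two goals conflict. For $\theta<1$, put

$$q=\Big\lfloor\frac1{1-\theta}\Big\rfloor+1,\qquad a=\Big(1-\frac1q-\theta\Big)^2>0,$$

and

$$T=\begin{cases}\Big\lceil\log_2\dfrac{\ln(q/a)}{\varepsilon}\Big\rceil,&L=1,\\[3mm]\Big\lceil\dfrac{\ln\big(4q^2/(a\varepsilon^2)\big)}{\ln(1+1/L)}\Big\rceil,&L\ge2.\end{cases}\tag{1}$$

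The constants $q$ and $a$ depend only on $\theta$.

**Theorem 1.** *Let $\theta<1-1/|\Sigma|$. Let $k>L$ be an integer with $k\lambda<1$, and suppose that*

$$n\ge 8a^{-1}(L+1)^T\ln k.\tag{2}$$

*Then every mechanism that satisfies the no free lunch criterion obeys*

$$v(f)\le T\,\xi(f)+1-\Big(1-\frac Lk\Big)^T.\tag{3}$$

For $L=1$, condition (2) holds once $n\ge C\varepsilon^{-1}\ln k$, where $C$ depends only on $\theta$.

The idea of the proof is as follows. Suppose that some list is well paid on a cloud of sentences. If fabrication gains little, then a list of $L$ sentences from that cloud is paid almost as well. Those $L$ sentences do not locate the cloud exactly, so the mechanism must also pay on part of a slightly wider cloud. After $T$ repetitions, the reward has spread to totally wrong answers, unless it has already fallen to zero.

The conflict also occurs for short sentences, even when zero reward is required only if *every* word is wrong.

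**Theorem 2.** *Let $L=1$, $\lambda=0$, $\theta=1$, $n\ge2$, and $\varepsilon=1/n$. For every $\zeta>0$, if $|\Sigma|$ is sufficiently large in terms of $n$ and $\zeta$, then every mechanism that satisfies the no free lunch criterion obeys*

$$v(f)\le\big(2\lceil\log_2n\rceil+1\big)\xi(f)+\zeta.$$

Theorems 1 and 2 are proved in the appendix. They suggest that the reward should fall by the same amount at each scale of error, which leads to Algorithm 1.

Let $\phi(y)\in\mathbb R^{n\times\Sigma}$ have the entry $n^{-1/2}$ at each pair $(i,y_i)$ and zeros elsewhere. Then $\|\phi(y)\|=1$ and $\langle\phi(x),\phi(y)\rangle=1-d(x,y)/n$.

---

**Algorithm 1** Logarithmic mechanism for sentence tasks.

**Input:** the list $A=(x_1,\dots,x_m)$ and the gold answer $y$
**Output:** the worker's reward

1: Set $\Lambda=\ln(1+\theta^2/\varepsilon)$.

2: Compute $D(A,y)=\big\|\phi(y)-\frac1m\sum_{i=1}^m\phi(x_i)\big\|^2$.

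3: **return**

$$f(A,y)=\max\Big\{0,\ 1-\frac{\ln(1+D(A,y)/\varepsilon)}{\Lambda}\Big\}.\tag{4}$$

---

**Theorem 3.** *For all values of the parameters, Algorithm 1 satisfies the no free lunch criterion, and*

$$v(f)\ge1-\frac{\ln3}{\Lambda},\qquad \xi(f)\le\frac{\ln(1+1/L)}{\Lambda}.$$

For example, take $n=100$, $\theta=1$, and $\varepsilon=0.01$. A single answer with one wrong word earns about $0.76$. Fabrication gains at most $0.151$ when $L=1$, and at most $0.040$ when $L=5$.

Theorems 1 and 3 together give the trade-off.

**Corollary 1.** *Let $\lambda=0$, and fix $\Sigma$, $\varepsilon$, and $\theta<1-1/|\Sigma|$.*

*(a) Every mechanism that satisfies the no free lunch criterion obeys*

$$v(f)\le T\xi(f)+2TL\exp\Big(-\frac{an}{8(L+1)^T}\Big).$$

*In particular, the guarantee of incentive-compatible mechanisms of this kind tends to zero as $n\to\infty$. This remains true for $L\le c\ln n/\ln\ln n$, with some $c=c(\theta,\varepsilon)>0$.*

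*(b) Fix $L$ and $0<v\le1-(\ln3)/\Lambda$. Let $\xi_n^*$ be the infimum of $\xi(f)$ over mechanisms that satisfy the criterion and have $v(f)\ge v$. Then*

$$\frac{v\ln(1+1/L)}{b\ln(1/\varepsilon)+C}\le\liminf_{n\to\infty}\xi_n^*\le\limsup_{n\to\infty}\xi_n^*\le\frac{v\ln(1+1/L)}{\Lambda-\ln3}.$$

*Here $b=1$ for $L=1$, $b=2$ for $L\ge2$, and $C$ depends only on $\theta$.*

Since $\Lambda=\ln(1/\varepsilon)+O(1)$, the ratio of the upper bound to the lower bound tends to $b$ as $\varepsilon\to0$.

### 3.3. Two incentive-compatible mechanisms

The coarse belief assumption restores incentive compatibility, at a price that we can determine.

**Theorem 4.** *Let $L=1$ and $\lambda>0$. Let $k$ be the largest integer with $k\lambda<1$, and put $\gamma^*=\log_2\frac{k}{k-1}$.*

*(a) For $0<\gamma\le\gamma^*$, the mechanism*

$$f(x,y)=1-\min\Big\{1,\frac{d(x,y)}{\theta n}\Big\}^{\gamma}\tag{5}$$

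*is incentive-compatible, satisfies the no free lunch criterion, and has $1-v(f)\le(\varepsilon/\theta)^\gamma$. If $\gamma<\gamma^*$, every optimal answer is a candidate.*

*(b) Let $\theta<1-1/|\Sigma|$ and $n\ge16\ln(q/a)\ln k/(a\varepsilon)$. Every incentive-compatible mechanism that satisfies the criterion has*

$$1-v(f)\ge\Big(\frac{\varepsilon}{2\ln(q/a)}\Big)^{\gamma^*}.$$

Thus $\gamma^*$ is the optimal exponent. For seven candidates, it is about $0.22$.

Alternatively, the requester can accept long lists.

**Theorem 5.** *There is an absolute constant $C$ with the following property. If $\varepsilon<\theta/8$ and $L\ge Cn\ln|\Sigma|$, then some mechanism satisfies the no free lunch criterion and has $\xi(f)=0$ and $v(f)=1$, even for $\lambda=0$.*

## 4. Proof for the incentive mechanisms

Sections 4.1 and 4.2 prove Theorem 3. The remaining subsections prove Corollary 1 and Theorems 4 and 5.

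### 4.1. Proof for the no free lunch criterion and the guarantee

Suppose that every entry of $A=(x_1,\dots,x_m)$ is totally wrong for $y$. By the Cauchy–Schwarz inequality,

$$\sqrt{D(A,y)}\ge\Big\langle\phi(y),\ \phi(y)-\frac1m\sum_i\phi(x_i)\Big\rangle=\frac1m\sum_i\frac{d(x_i,y)}n\ge\theta.$$

Hence the reward (4) is zero.

If all candidates are within distance $\varepsilon n$ of $x$, the list $(x)$ has $D\le2\varepsilon$ at every candidate. It therefore earns at least $1-(\ln3)/\Lambda$.

### 4.2. Proof for the fabrication gain

Fix a belief $p$ and a list $A$. Let $B$ be the set of candidates with $f(A,y)>0$. If $B$ is empty, every honest list is at least as good as $A$. Otherwise, for $y\in B$, put

$$D_y=D(A,y),\qquad w_y=\frac{p(y)}{\varepsilon+D_y},\qquad \bar w_y=\frac{w_y}{\sum_{z\in B}w_z}.$$

Draw $L$ independent entries from $\bar w$. They form an honest list $A'$. Write $D'_y=D(A',y)$, and let

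$$\mu=\sum_{y\in B}\bar w_y\phi(y),\qquad V=\sum_{y\in B}\bar w_y\|\phi(y)-\mu\|^2.$$

Independence gives $\mathbb ED'_y=\|\phi(y)-\mu\|^2+V/L$. Since the mean minimizes the weighted squared distance,

$$\sum_{y\in B}\bar w_y\,\mathbb ED'_y=(1+1/L)V\le(1+1/L)\sum_{y\in B}\bar w_yD_y.$$

It follows that

$$\sum_{y\in B}p(y)\frac{\varepsilon+\mathbb ED'_y}{\varepsilon+D_y}=\sum_{y\in B}w_y(\varepsilon+\mathbb ED'_y)\le(1+1/L)\,p(B).\tag{6}$$

The list $A$ earns nothing at candidates outside $B$. Thus (4), Jensen's inequality, and (6) give

$$R_p(A)-\mathbb ER_p(A')\le\frac1\Lambda\sum_{y\in B}p(y)\,\mathbb E\ln\frac{\varepsilon+D'_y}{\varepsilon+D_y}\le\frac{p(B)\ln(1+1/L)}{\Lambda}.$$

Some realization of $A'$ is at least as good as the average. This proves Theorem 3. □

### 4.3. Proof for the trade-off

For Corollary 1(a), let $K=\exp\big(an/(8(L+1)^T)\big)$ and $k=\lfloor K\rfloor$. If $k\le L$, then $2TL/K\ge1$, and the inequality is trivial. Otherwise, Theorem 1 applies, and

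$$1-(1-L/k)^T\le TL/k\le2TL/K.$$

For fixed $\theta$ and $\varepsilon$, we have $T=O(L)$. Hence $(L+1)^T\le\sqrt n$ when $L\le c\ln n/\ln\ln n$, with $c$ small and $n$ large. The error term then tends to zero.

For (b), part (a) gives $\liminf\xi_n^*\ge v/T$, and (1) gives $T\ln(1+1/L)\le b\ln(1/\varepsilon)+C$. For the upper bound, multiply the reward of Algorithm 1 by $v/(1-(\ln3)/\Lambda)\le1$. □

### 4.4. Proof for coarse beliefs

In Theorem 4(a), the no free lunch criterion and the guarantee follow directly from (5). We prove incentive compatibility. Note that $k\ge2$, so $\gamma\le1$.

For $t>0$, let $g(t)=(1+t)^\gamma-1$. We have

$$\frac{\gamma g(t)}{tg'(t)}=1-\frac{(1+t)^{1-\gamma}-1}{t}.$$

The right side is nondecreasing, because $(1+t)^{1-\gamma}$ is concave. Hence $tg'(t)/g(t)$ is nonincreasing, so $\ln g$ is a concave function of $\ln t$. Its tangent at $t=1$ gives

$$g(t)\le(2^\gamma-1)t^\beta,\qquad\text{where }\beta=g'(1)/g(1).\tag{7}$$

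The function $\bar d=\min\{1,d/(\theta n)\}$ is a metric. An admissible belief has candidates $y_1,\dots,y_m$ with $m\le k$. Let $x$ be any answer that is not a candidate, and put $r_i=\bar d(x,y_i)>0$. Choose the answer $y_i$ with probability $\nu_i$ proportional to $r_i^{-\beta}$.

For every $j$, the triangle inequality and (7) give

$$\begin{aligned}\sum_i\nu_i\,\bar d(y_i,y_j)^\gamma&\le r_j^\gamma\sum_{i\ne j}\nu_i\big(1+g(r_i/r_j)\big)\\&\le r_j^\gamma\big(1-\nu_j+(k-1)(2^\gamma-1)\nu_j\big)\\&\le r_j^\gamma.\end{aligned}$$

The last inequality is strict if $\gamma<\gamma^*$. Averaging over $j$ according to the belief shows that some candidate is at least as good as $x$, and strictly better if $\gamma<\gamma^*$.

For (b), we have $2^T\le2\ln(q/a)/\varepsilon$, so (2) holds. Theorem 1 gives $1-v(f)\ge(1-1/k)^T=2^{-\gamma^*T}$, which implies the claim. □

### 4.5. Proof for long lists

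We use two standard facts.

- Any $N\ge2$ points in a Euclidean space can be mapped into dimension $O(\ln N)$ so that every squared distance is multiplied by a factor in $[1,2]$ [9].
- The smallest ball containing a nonempty finite set in $\mathbb R^m$ is also the smallest ball containing some subset of at most $m+1$ of its points [16].

The first fact gives a map $e:\Sigma^n\to\mathbb R^m$, with $m=O(n\ln|\Sigma|)$, such that

$$d(x,y)\le\|e(x)-e(y)\|^2\le2d(x,y).$$

Let $L\ge m+1$. Pay $1$ if the smallest ball containing $e(A)$ has squared radius at most $2\varepsilon n$ and contains $e(y)$. Otherwise, pay $0$.

A positive reward implies that $y$ is within distance $8\varepsilon n<\theta n$ of every entry. Thus the no free lunch criterion holds.

Let $S$ be a nonempty set of candidates whose image lies in a ball of squared radius at most $2\varepsilon n$. By the second fact, some list with entries in $S$ earns $1$ on all of $S$. Taking $S$ to be the candidates on which a given list is paid shows that $\xi(f)=0$. Taking $S$ to be all candidates of an accurate belief shows that $v(f)=1$. This proves Theorem 5. □

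## 5. Related work

The closest study is that of Wang and Dang [15], from which we take the open-ended interface and the question about sentences. The no free lunch criterion is due to Shah and Zhou [13]. The use of coarse beliefs for eliciting supports is due to Shah et al. [14]. The impossibility theorems in [14,15] concern inducing a worker to list *all* her candidates. Ours concern inducing her to list *only* candidates, which exact matching achieves at once. The obstacle here is partial credit.

Proper scoring rules [5] elicit an entire distribution, which a short list of sentences cannot in general describe. Wu and Hartline [17] score text by reducing it to forecasts of summary points. Their goal is truthful reporting of those points, whereas ours is that each submitted answer be possible as a whole.

Maximizing expected similarity is known as minimum Bayes risk decoding [11]. Kalai et al. [10] show that binary grading favors guessing over abstention. Blau and Michaeli [2] prove a trade-off between distortion and the distance from the distribution of outputs to that of natural signals. Their requirement differs from ours: even exact matching can distort that distribution, although it never rewards fabrication. We know of no earlier bound on fabrication for arbitrary rewards in terms of accuracy and list length.

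Geometrically, the closest result is by Bourneuf et al. [3]. Answering a question of Alon et al. [1] with Ramsey methods, they show that every total completion of the gap Hamming class has unbounded VC dimension as the length grows. This does not directly constrain mechanisms, because the sets on which an incentive-compatible mechanism pays can have large VC dimension. For example, fix a set $K$, pay each answer in $K$ on all of $K$, and pay every other answer on itself and on an arbitrary subset of $K$.

Several of our tools are borrowed. The factor $1+1/L$ for a sampled centroid appears in Inaba et al. [8], and its one-sample form underlies the bound of Cover and Hart [4]. Counting short subsamples, and describing a region by its support points, come from sample compression [12]. The chain in Lemma 1 is a form of iterated Bayesian learning [7]. The homogenization in Theorem 2 is a standard use of Ramsey's theorem [6].

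## 6. Conclusions and future work

In this paper, we studied partial credit for sentence and paragraph tasks under the no free lunch criterion. For long answers, bounded lists, and unrestricted beliefs, a guaranteed reward for nearly right workers forces a gain from fabrication. We determined the order of the least such gain, and its leading constant for a single answer. We also found the optimal exponent for a single answer under coarse beliefs.

Several questions remain. For $L\ge2$, our bounds differ by a factor of two, the required answer length is more than exponential in $L$, and the optimal exponent under coarse beliefs is unknown. For a fixed vocabulary and small $\varepsilon$, the list length needed for incentive compatibility with a constant guarantee lies between orders $\ln n/\ln\ln n$ and $n$. We have not treated several gold answers per question or joint scoring of several questions, and we have not tested the mechanisms on workers.

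## Appendix

### Proof of Theorem 1

Since $\theta<1-1/|\Sigma|$, we can choose $\Gamma\subseteq\Sigma$ with $|\Gamma|=q$. We first construct a sequence of widening clouds.

**Lemma 1.** *There are a random variable $Z$ with values in a space $\Omega$, a map $\psi:\Omega\to\Gamma^n$, and distributions $P_{j,z}$ on $\Omega$, for $0\le j\le T$ and $z\in\Omega$, with the following properties.*

*(i) If $W\sim P_{0,Z}$, then $\Pr[d(\psi(W),\psi(Z))\le\varepsilon n]\ge1/2$.*

*(ii) Let $j<T$, and let $W_1,\dots,W_{L+1}$ be independent samples from $P_{j,Z}$ given $Z$. There is a function $Z'$ of $W_1,\dots,W_L$, distributed as $Z$, such that the law of $W_{L+1}$ given $W_1,\dots,W_L$ is $P_{j+1,Z'}$.*

*(iii) Let $H_z\subseteq\Gamma^n$ depend measurably on $z$, with $|H_z|\le\eta q^n$. If $W\sim P_{T,Z}$, then $\Pr[\psi(W)\in H_Z]\le(e^{an}\eta)^{1/2}$.*

**Proof.** In both cases below, the $n$ coordinates are independent and $\psi(W)$ is uniform on $\Gamma^n$. It suffices to check (ii) and two facts about one coordinate.

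- At level $0$, the words of $\psi(W)$ and $\psi(Z)$ differ with probability at most $\varepsilon/2$. Markov's inequality then gives (i).
- At level $T$, the density of the joint law of $(Z,W)$ relative to the product of its marginals has second moment at most $e^a$ under that product. The Cauchy–Schwarz inequality then gives (iii).

(1) *The case $L=1$.* Let $Z$ be uniform on $\Omega=\Gamma^n$, and let $\psi$ be the identity. Under $P_{j,z}$, each word of $z$ is kept with probability

$$\rho_j=(1-\varepsilon/2)^{2^j},$$

and is otherwise redrawn uniformly from $\Gamma$. The first fact is immediate.

This channel is symmetric, and applying it twice gives the channel with parameter $\rho_j^2=\rho_{j+1}$. Thus (ii) holds with $Z'=W_1$.

The second moment is $1+(q-1)\rho_T^2$. By (1), $\rho_T^2\le e^{-\varepsilon2^T}\le a/q$, which gives the second fact.

(2) *The case $L\ge2$.* Let $Z$ be standard Gaussian in $\Omega=\mathbb R^n$. Divide $\mathbb R$ into $q$ intervals of equal Gaussian measure, and label them by $\Gamma$. Let $\psi$ replace each coordinate by its label. Put

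$$P_{j,z}=N\big(\sqrt{r_j}\,z,\ (1-r_j)I\big),$$

where the numbers $r_j\in(0,1)$ and $o_j=(1-r_j)/r_j$ are defined by

$$o_0=\Big(\frac{\varepsilon}{2q}\Big)^2,\qquad r_{j+1}=\frac{Lr_j^2}{1+(L-1)r_j}.$$

In each coordinate, the samples in (ii) are standard Gaussian with pairwise correlation $r_j$. The conditional mean of $W_{L+1}$ is

$$M=\frac{r_j}{1+(L-1)r_j}\sum_{i=1}^LW_i.$$

Its covariance is $r_{j+1}I$, and the conditional covariance of $W_{L+1}$ is $(1-r_{j+1})I$. Thus (ii) holds with $Z'=M/\sqrt{r_{j+1}}$.

The recursion gives

$$o_{j+1}=o_j\Big(1+\frac1{Lr_j}\Big)\ge o_j(1+1/L),$$

so $o_T\ge1/a$ by (1). For a Gaussian pair with correlation $\sqrt{r_T}$, the second moment is $1/(1-r_T)=1+1/o_T\le e^a$. This is the second fact.

For the first fact, consider one coordinate at level $0$, and put $\rho=\sqrt{r_0}$. The variables $U=(Z+W)/2$ and $V=(Z-W)/2$ are independent, with variances $(1+\rho)/2$ and $(1-\rho)/2$. An endpoint $\tau$ separates $Z$ from $W$ only if $|U-\tau|\le|V|$. Bounding the density of $U$ by its maximum shows that this has probability at most

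$$\frac2\pi\sqrt{\frac{1-\rho}{1+\rho}}\le\sqrt{1-r_0}\le\sqrt{o_0}=\frac{\varepsilon}{2q}.$$

There are $q-1$ endpoints, so the first fact follows. □

We now prove the theorem. Write $v=v(f)$ and $\xi=\xi(f)$, and define

$$\kappa=\frac{k}{k-L},\qquad u_0=1-v,\qquad u_{j+1}=\kappa(u_j+\xi).$$

Since $u_T\le\kappa^T(1-v+T\xi)$, inequality (3) follows if $u_T\ge1$. Assume, for a contradiction, that $u_T<1$.

Let $\mathcal H_0$ be the family of balls of radius $\varepsilon n$ in $\Sigma^n$. For $j\ge1$, let $\mathcal H_j$ consist of the sets

$$\{y:f(A,y)\ge1-u_j\},$$

one for each list $A$. These families are finite. Put

$$h_j(z)=\max_{H\in\mathcal H_j}P_{j,z}(\psi^{-1}H),\qquad \pi_j=\mathbb E\,h_j(Z).$$

Lemma 1(i) gives $\pi_0\ge1/2$.

**Step 1: an honest list is paid on a further sample.** Fix $j<T$. Call a tuple $(y_1,\dots,y_{L+1})$ *good* if some list $A$ with entries among $y_1,\dots,y_L$ has $f(A,y_{L+1})\ge1-u_{j+1}$.

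Take any $y_1,\dots,y_k$ in one set $H\in\mathcal H_j$, and let $p$ be their empirical distribution. This belief is admissible because $1/k>\lambda$. Some list earns at least $1-u_j$ under $p$. For $j=0$, this follows from the definition of $v$. For $j\ge1$, we can use the list that defines $H$.

Hence some honest list $A$ satisfies

$$\sum_{i=1}^k\big(1-f(A,y_i)\big)\le k(u_j+\xi).$$

Choose a set $J$ of exactly $L$ indices that includes an index for each entry of $A$. The summands are nonnegative, so some $i\notin J$ has

$$1-f(A,y_i)\le\frac{k(u_j+\xi)}{k-L}=u_{j+1}.$$

Thus some $L+1$ distinct indices give a good tuple.

Now draw $y_1,\dots,y_k$ independently from any distribution $Q$ supported on $H$. There are at most $k^{L+1}$ ordered choices of $L+1$ distinct indices, and each gives a tuple with law $Q^{L+1}$. The union bound yields

$$Q^{L+1}(\text{good})\ge k^{-(L+1)}.\tag{8}$$

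**Step 2: the reward spreads to a wider cloud.** Draw $W_1,\dots,W_{L+1}$ as in Lemma 1(ii). Let $G$ be the event that their images under $\psi$ form a good tuple.

Given $Z=z$, choose a set $H$ that attains $h_j(z)$. All the images lie in $H$ with probability $h_j(z)^{L+1}$. Conditional on this event, they are independent with a common law supported on $H$. By (8) and Jensen's inequality,

$$\Pr[G]\ge k^{-(L+1)}\,\mathbb E\,h_j(Z)^{L+1}\ge k^{-(L+1)}\pi_j^{L+1}.$$

Next, condition on $W_1,\dots,W_L$ instead. Their images can form at most $(L+1)^L\le k^L$ lists. By Lemma 1(ii), each list earns at least $1-u_{j+1}$ on $\psi(W_{L+1})$ with conditional probability at most $h_{j+1}(Z')$. Hence $\Pr[G]\le k^L\pi_{j+1}$. Combining the two bounds gives

$$\pi_{j+1}\ge k^{-(2L+1)}\pi_j^{L+1}.\tag{9}$$

Put $s_j=\ln(1/\pi_j)+3\ln k$. Then $s_0\le4\ln k$. Since $2L+4\le3(L+1)$, inequality (9) gives $s_{j+1}\le(L+1)s_j$. By (2),

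$$s_T\le4(L+1)^T\ln k\le an/2,$$

and therefore

$$\pi_T\ge k^3e^{-an/2}.\tag{10}$$

**Step 3: the no free lunch criterion gives a contradiction.** Since $u_T<1$, every set in $\mathcal H_T$ consists of answers on which one fixed list earns a positive reward. Each such answer is at distance less than $\theta n$ from one of at most $L$ entries.

A uniform element of $\Gamma^n$ differs from a fixed entry at each position independently, with probability at least $1-1/q$. By Hoeffding's inequality, each set in $\mathcal H_T$ contains at most a fraction $Le^{-2an}$ of $\Gamma^n$. Lemma 1(iii) now gives

$$\pi_T\le\sqrt L\,e^{-an/2}.$$

This contradicts (10), because $k>L$. Theorem 1 is proved. □

### Proof of Theorem 2

We use the product Ramsey theorem [6]. A *box* is a product of $n$ two-element subsets of $\Sigma$. For any $n$, $m$, and $r$, if $\Sigma$ is large enough and its boxes are colored with $r$ colors, then there are sets $M_1,\dots,M_n\subseteq\Sigma$ of size $m$ such that all boxes in $\prod_iM_i$ have the same color.

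Put $h=\lceil\log_2n\rceil$, and choose an integer $k\ge2$ with $2(2h+1)/k\le\zeta$. Write $v=v(f)$ and $\xi=\xi(f)$. Let $\bar f$ be $f$ rounded down to a multiple of $1/k$.

Order $\Sigma$, so that the corners of each box are indexed by $\{\text{low},\text{high}\}^n$. Color a box by the table of values of $\bar f$ on ordered pairs of its corners. Apply the theorem with $m=2k+2$. Remove the largest element of each $M_i$, and identify the rest, in order, with $\{-k,\dots,k\}$.

Any $x,y\in\{-k,\dots,k\}^n$ are corners of a common box: at positions where they agree, use the removed element as the second word. Thus

$$\bar f(x,y)=F(\operatorname{sign}(y-x))$$

for a function $F$ on $\{-1,0,1\}^n$.

For a nonempty set $S$ of positions, let $g(S)$ be the maximum of $F$ over the vectors with support $S$. Whenever $x$ and $y$ in this grid differ exactly on $S$, we have $f(x,y)\le g(S)+1/k$. The no free lunch criterion gives $g(\{1,\dots,n\})=0$.

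First, let $e_i$ be the $i$th unit vector, and consider the uniform belief on $te_i$ for $1\le t\le k$. This belief is accurate, and an honest answer earns at most $g(\{i\})+2/k$. Therefore,

$$g(\{i\})\ge v-\xi-2/k.\tag{11}$$

Next, let $S$ and $S'$ be disjoint and nonempty, and let $\sigma$ and $\sigma'$ attain $g(S)$ and $g(S')$. Consider the uniform belief on the $2k$ sentences $t\sigma$ and $t\sigma'$, for $1\le t\le k$.

The answer $0$ earns at least $(g(S)+g(S'))/2$. An honest answer $t\sigma$ earns at most

$$\frac{g(S)+g(S\cup S')}2+\frac2k,$$

and the corresponding bound holds for $t\sigma'$. Some honest answer earns at least the reward of $0$ minus $\xi$. Hence

$$g(S\cup S')\ge\min\{g(S),g(S')\}-2\xi-4/k.\tag{12}$$

Merge the $n$ positions along a binary tree of depth $h$. Inequalities (11) and (12) give

$$0=g(\{1,\dots,n\})\ge v-(2h+1)(\xi+2/k).$$

Theorem 2 follows from the choice of $k$. □
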